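# A Short Proof of Exact Recovery for System Identification with More Corrupt Data than Clean Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yalcin, Zhang, Lavaei, and Arcak showed that a sum-of-norms estimator recovers a stable linear system exactly when each sample is attacked with probability $p<1$, even if the attack lengths depend on the past. We give a short, self-contained proof of their sample-complexity theorem. The Euclidean loss is an average of scalar absolute-value losses, and this reduces recovery to the lower tail of one real random variable. Two exponential moment estimates control that tail. Stability enters only through the spectral radius. The same argument proves uniqueness of the solution and covers the $\ell_1$ estimator and systems with inputs. For normal system matrices, it lowers the dependence on the state dimension from $n^2\log n$ to $n\log n$.

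## I. Introduction

A controller for an unknown plant must often be designed from a single recorded trajectory. Under independent noise, least squares has well-understood finite-sample guarantees [2]. When disturbances are large but sometimes absent, one can ask for more, namely zero error after finitely many samples. The difficulty is that the samples are correlated and the clean ones are not labeled.

Non-smooth estimators for such problems were studied in [3]–[5]. Yalcin, Zhang, Lavaei, and Arcak [1, Theorem 2] obtained a polynomial sample complexity under symmetric attacks of any frequency $p<1$. Later work treats nonlinear basis functions [6], noncentral attacks [7], and the Huber loss [8], [9].

The proof in [1] passes from the KKT conditions to a coordinate-wise relaxation and then to its Farkas dual. It selects well-separated attack times, bounds the interference between them, and builds a martingale from quantile indicators. It then estimates the gaps between attacks and ends with a covering argument. Along the way it bounds $\|\bar A^j\|_2$ by $\rho^j$, where $\rho$ is the spectral radius, which requires $\|\bar A\|_2=\rho$. The shortest related argument known to us is that of Kim and Lavaei [7]. It allows more general attacks, but it concerns the $\ell_1$ estimator, assumes $\|\bar A\|_2<1$, and imports its estimate for the clean samples from [6].

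**Contributions:** We prove [1, Theorem 2] using the inequalities of Jensen, Cauchy–Schwarz, and Markov, together with the Cayley–Hamilton theorem.

**i)** The proof needs no dual certificate, no estimate of interference between blocks, and no concentration bound for the number or spacing of attacks. Its main device is to normalize a test vector by the sum of the norms of its impulse response. The attacked samples then contribute a convex combination of sums that do not involve the dynamics.

**ii)** The proof applies to every stable matrix, however large its transient growth. It gives uniqueness for the $\ell_2$ and $\ell_1$ estimators together, with better dependence on $\rho$ and on the attack variance. One ratio in the printed bound of [1] must be read as being at least one, as it is in the proof there. Section IV shows that the statement is false otherwise.

**iii)** With minor changes, the proof covers systems driven by Gaussian inputs.

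Section II contains two elementary lemmas, and Section III gives the scalar reduction. Sections IV and V treat systems without and with inputs. Proofs are in the Appendix, and borrowed techniques are credited where they appear.

## II. Notation and Preliminaries

We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The coordinate vectors are $e_i$, and $\operatorname{sgn}(0)=0$. The letter $C$ denotes absolute constants. A mean-zero variable $X$ is sub-Gaussian with parameter $\sigma$ if $\mathbb E e^{\lambda X}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. A matrix is stable if its spectral radius is below one.

We use the following standard Lyapunov norm.

**Definition 1 (Response Norm and Memory).** For a stable matrix $H$, let
$$\|z\|_H:=\sum_{j\ge0}\|(H^\top)^jz\|_2 .$$
The *memory* of $H$ is the least integer $L\ge1$ such that, for every real $z$, the first $L$ terms make up at least half of this sum. Equivalently, $\|(H^\top)^Lz\|_H\le\frac12\|z\|_H$.

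**Lemma 1.** *If $H\in\mathbb R^{n\times n}$ has spectral radius $\rho<1$, then $L\le 8n/(1-\rho)$. If $\|H\|_2<1$, then also $L\le\lceil 1/(1-\|H\|_2)\rceil$.*

Bounds of this kind for powers of a contraction go back to Pták [10] and Young [11]. The second lemma is a form of the Paley–Zygmund inequality that allows an arbitrary shift.

**Lemma 2.** *Suppose that $\mathbb EX=0$, $\mathbb Ee^{\pm X/2}\le e^{1/4}$, and $\mathbb EX^2\ge c^2$ with $c\in(0,1]$. Then, for every $b\in\mathbb R$,*
$$\mathbb E\min\{|b+X|,1\}\ge c^4/900 .$$

## III. Problem Formulation

The data are generated by
$$x_{t+1}=\bar Ax_t+\bar Bu_t+d_t,\qquad t=0,\dots,T-1,$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The disturbance $d_t$ vanishes outside an unknown set $\mathcal K$ of attack times. Let $\mathcal F_t$ be generated by the attack times and disturbances before time $t$, together with $u_0,\dots,u_t$. Throughout, the event $\{t\in\mathcal K\}$ has probability $p\in(0,1)$ and is independent of $\mathcal F_t$.

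Put $w_t=(x_t,u_t)$ and $\bar\Phi=[\bar A\ \ \bar B]$. For an autonomous system, put $w_t=x_t$ and $\bar\Phi=\bar A$. Let $q\ge n$ be the dimension of $w_t$. The two estimators of [1] minimize
$$J_\circ(\Phi):=\sum_{t=0}^{T-1}\|x_{t+1}-\Phi w_t\|_\circ,\qquad\circ\in\{1,2\}.$$

For $g\in\mathbb R^n$ and $z\in\mathbb R^q$, define $F(g,z):=S(z)+M(g,z)$, where
$$S(z):=\sum_{t\notin\mathcal K}|z^\top w_t|,\qquad M(g,z):=\sum_{t\in\mathcal K}\operatorname{sgn}(g^\top d_t)\,z^\top w_t .$$
The function $F(g,\cdot)$ is convex and positively homogeneous. Convexity of the absolute value gives
$$\sum_t\big(|g^\top d_t+z^\top w_t|-|g^\top d_t|\big)\ge F(g,z).$$
Let $G\sim N(0,I_n)$ be independent of the data. Since $\|y\|_1=\sum_i|e_i^\top y|$ and $\|y\|_2=\sqrt{\pi/2}\,\mathbb E_G|G^\top y|$, every $\Delta\in\mathbb R^{n\times q}$ satisfies
$$\begin{aligned}
J_1(\bar\Phi-\Delta)-J_1(\bar\Phi)&\ge\textstyle\sum_iF(e_i,\Delta^\top e_i),\\
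J_2(\bar\Phi-\Delta)-J_2(\bar\Phi)&\ge\sqrt{\pi/2}\;\mathbb E_GF(G,\Delta^\top G).
\end{aligned}\tag{1}$$
The first line is essentially the criterion of [7, Theorem 1]. The second transfers it to the Euclidean loss through the classical embedding of $\ell_2$ in $L_1$. It now suffices to study one fixed pair $(g,z)$.

**Proposition 1.** *Let $H\in\mathbb R^{q\times q}$ be stable and $0<\mu\le\Lambda$. Let $\mathcal E$ be the event that $\sum_t|z^\top w_t|\le\Lambda\|z\|_H$ for all $z$. Suppose that*
$$\mathbb P\big(F(g,z)\le\mu\big)\le e^{-\mu}\quad\text{for each } g \text{ and each } z \text{ with } \|z\|_H=1.\tag{2}$$
*Then $\bar\Phi$ is the unique minimizer of both $J_1$ and $J_2$, except with probability at most*
$$\mathbb P(\mathcal E^c)+(4\Lambda/\mu)^{5q}e^{-\mu}.$$

The proof compares volumes, in the spirit of Szarek's proof of Kashin's theorem (see [12, Lecture 4]).

## IV. Autonomous Systems

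In this section there is no input. The hypotheses are those of [1].

**Assumption 1.** The initial state is $x_0=0$, and $\bar A$ has spectral radius $\rho<1$.

**Assumption 2.** At an attack time, $d_t=\ell_tf_t$. Conditionally on $\mathcal F_t$ and on $t\in\mathcal K$:

1. the scalar $\ell_t$ and the vector $f_t$ are independent;
2. $f_t$ is uniform on the Euclidean unit sphere;
3. $\ell_t$ has mean zero and is sub-Gaussian with parameter $\sigma>0$;
4. the variance of $\ell_t$ is at least $c^2\sigma^2$, where $c\in(0,1]$.

Rescaling the trajectory does not change the minimizers, so we take $\sigma^2=n$. Under the conditioning in Assumption 2, $d_t$ is then symmetric and
$$\mathbb E(v^\top d_t)^2\ge c^2\|v\|_2^2,\qquad \mathbb Ee^{v^\top d_t}\le e^{\|v\|_2^2}\quad\text{for }\|v\|_2\le\tfrac12 .\tag{3}$$
The first bound follows from $\mathbb Ef_tf_t^\top=I/n$. For the second, $G$ has the law of $\|G\|_2f_t$, and $\mathbb E\|G\|_2^{2k}\ge n^k$. Thus the even moments of $\sqrt n\,v^\top f_t$ are at most those of $v^\top G$, and
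$$\mathbb Ee^{v^\top d_t}\le\mathbb Ee^{n(v^\top f_t)^2/2}\le(1-\|v\|_2^2)^{-1/2}\le e^{\|v\|_2^2}.$$
The attack times after $t$ are jointly independent of $\mathcal F_{t+1}$. Hence symmetry and (3) remain valid if we also condition on the whole set $\mathcal K$.

Fix $g$ and $z$ with $\|z\|_{\bar A}=1$, and let $L$ be the memory of $\bar A$. With $v_j:=(\bar A^\top)^{j-1}z$ and $a_j:=\|v_j\|_2$, we have
$$z^\top x_t=\sum_{k<t}v_{t-k}^\top d_k,\qquad\sum_{j\ge1}a_j=1,\qquad\sum_{j=1}^La_j\ge\frac12 .\tag{4}$$
Nothing else about the dynamics will be used. Set
$$\alpha:=10^{-5},\qquad\beta:=c^4(1-p),\qquad h:=\max\{L,\lceil1/p\rceil\}.$$

**Lemma 3 (Attacked Samples).** *For $0\le\lambda\le1/4$,*
$$\mathbb Ee^{-\lambda M(g,z)}\le\exp(4\lambda^2p^2T).$$

**Lemma 4 (Clean Samples).** *If $T\ge2h$, $0\le\theta\le1$, and $\lambda=\theta/(2\sqrt{ph})$, then*
$$\mathbb Ee^{-\lambda S(z)}\le\exp(-\alpha\theta\beta T/h).$$

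Lemma 3 adapts Hoeffding's device of writing a dependent sum as an average of simpler sums [13], [14]. Lemma 4 is a block small-ball estimate, of the kind used in [1], [2] following [15]. The exponent is quadratic in $\lambda$ in the first lemma and linear in the second, so the clean samples prevail for small $\lambda$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and define*
$$N:=\frac1{c^4p(1-p)}+\frac L{c^8(1-p)^2},$$
*where $L\le8n/(1-\rho)$ is the memory of $\bar A$. If $\delta\in(0,1]$ and*
$$T\ge CN\big[n\log(nN)+\log(1/\delta)\big],$$
*then, with probability at least $1-\delta$, $\bar A$ is the unique minimizer of both $J_1$ and $J_2$.*

To state the theorem of [1], let $\chi:=\max\{1,\log(1/c)/\log(1/\rho)\}$ and
$$R:=\max\left\{\frac{\chi}{nc^4p(1-p)},\ \frac{\chi^2}{c^{10}(1-p)^2(1-\rho)^3},\ \frac1{np(1-p)}\right\}.$$
Then $N\le9nR$ and $nR\ge\max\{n,4\}$, so $\log(nN)\le4\log(nR)$. Theorem 1 therefore gives the following.

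**Corollary 1 ([1, Theorem 2]).** *Under Assumptions 1 and 2, if*
$$T\ge CnR\big[n\log(nR)+\log(1/\delta)\big],$$
*then $\bar A$ minimizes $J_2$ with probability at least $1-\delta$.*

The failure probability in Theorem 1 decays exponentially in $T$. By the Borel–Cantelli lemma, both estimators are almost surely exact for all large $T$. If $\|\bar A\|_2=\rho$, as for normal matrices, Lemma 1 bounds $N$ independently of $n$, and the horizon is of order $n\log n$.

The next two remarks concern the statements in [1]. They are not used in any proof.

**Remark 1.** In [1], $R$ is printed with the bare ratio $\log(1/c)/\log(1/\rho)$ in place of $\chi$. The two agree when $c\le\rho$. In the proof there, the ratio stands for a number of time steps that is rounded up, and this rounding cannot be dropped.

Indeed, take $n=1$, $\bar A=1/2$, and attacks $\pm1$, so that $c=1$ and $|x_t|\le2$. Optimality of $\bar A$ requires $|\sum_td_tx_t|\le\sum_{t\notin\mathcal K}|x_t|$. The right side has mean at most $2(1-p)T$. The martingale on the left has variance at least $p^2(T-1)$ and fourth moment $O(T^2)$. By the Paley–Zygmund inequality, recovery fails with probability bounded away from zero when $p\to1$ and $2\le T=o((1-p)^{-2})$. The bare ratio would promise recovery at $T=O\big((1-p)^{-1}\log\frac1{1-p}\big)$.

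**Remark 2.** For $J_1$, [1, Theorem 3] states a horizon smaller than that of Corollary 1 by a factor $n$, with the proof omitted. We do not obtain that bound, and it cannot hold for all $p$. If $\ell_t=\pm1$ and $\mathcal K=\{T-2,T-1\}$, only the last residual depends on the estimate, and it can be made zero. So recovery fails with probability at least $p^2(1-p)^{T-2}$. For $p=1/n$ and $c=\rho=1/2$, however, $R$ is bounded, and the stated horizon would give an exponential decay rate independent of $n$.

## V. Systems with Input Sequence

Now suppose that $u_t$ has law $N(0,\frac{\xi^2}mI_m)$, with $\xi>0$, given everything before time $t$. The input supplies the excitation, so the variance condition on the attacks can be removed.

**Assumption 3.** The matrix $\mathcal C:=[\bar B\ \ \bar A\bar B\ \cdots\ \bar A^{n-1}\bar B]$ has rank $n$.

Write $z=(z_x,z_u)$ and $q=n+m$, and define
$$H:=\begin{bmatrix}\bar A&\bar B\\0&0\end{bmatrix},\qquad
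\gamma^2:=\frac{\xi^2/m}{\max\{\sigma^2/n,\ \xi^2/m\}}\ \min_{\|z\|_H=1}\big(\|z_u\|_2^2+\|\mathcal C^\top z_x\|_2^2\big).$$
Under Assumptions 1 and 3, $H$ is stable and $\gamma\in(0,1]$.

**Theorem 2.** *Let Assumptions 1 and 3 and items 1–3 of Assumption 2 hold. Put $N':=n^2\gamma^{-8}(1-p)^{-2}$. If $\delta\in(0,1]$ and*
$$T\ge CN'\big[q\log(qN')+\log(1/\delta)\big],$$
*then, with probability at least $1-\delta$, $(\bar A,\bar B)$ is the unique minimizer of both $J_1$ and $J_2$.*

Theorems 4 and 5 of [1] are stated with an unspecified system-dependent constant $c$. Their horizons are at least $R_1[n\log(nR_1)+\log(1/\delta)]$, where
$$nR_1\ge\max\left\{\frac1p,\ \frac p{c^{10}(1-p)^2}\right\}\ge\frac1{2c^5(1-p)^2}.$$
The choice $c^5=\gamma^8/(2n^3q)$ makes $R_1\ge qN'$, so Theorem 2 yields both bounds with this constant. It differs from the constant used in the proof in [1]. Like that one, it depends on $\bar A$ as well as on $\bar B$.

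## VI. Discussion and Conclusion

Exact recovery under frequent symmetric attacks follows from one scalar comparison: the clean samples give a first-order gain in an exponential moment, and the attacked samples cause only a second-order loss. Gaussian averaging extends this comparison to the Euclidean estimator, and the response norm absorbs transient growth. We do not know whether the factor $L$ in Theorem 1 is necessary.

## Appendix

### A. Proofs for Autonomous Systems

#### 1) Proof of Lemma 1

Extend $\|\cdot\|_H$ to $\mathbb C^n$ by the same formula. The induced operator norm of $H^\top$ is at most one. Let $k=\lceil3/(1-\rho)\rceil$ and $D=(H^\top)^k$. The eigenvalues $\zeta_1,\dots,\zeta_n$ of $D$ have modulus at most $e^{-3}<1/16$.

Put $P_0=I$ and $P_i=(D-\zeta_iI)P_{i-1}$. Then $\|P_i\|_H\le2^i$, and $P_n=0$ by the Cayley–Hamilton theorem. Starting from $P_0$, apply the identity $DP_{i-1}=P_i+\zeta_iP_{i-1}$ a total of $2n$ times. This writes $D^{2n}$ as a sum of at most $4^n$ terms. Each term is some $P_i$ with $i<n$, multiplied by $2n-i$ eigenvalues. Hence
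$$\|D^{2n}\|_H\le4^n\,2^n\,16^{-n}\le\tfrac12,$$
and $L\le2nk\le8n/(1-\rho)$. The second claim follows from $\|(H^\top)^jz\|_H\le\|H\|_2^j\|z\|_H$. ∎

#### 2) Proof of Lemma 2

Since $\cosh(X/2)\ge1+X^2/8+X^4/384$, we have $\mathbb EX^2\le3$ and $\mathbb EX^4\le110$. Thus $Y=b+X$ satisfies
$$\mathbb EY^2\ge c^2(1+b^2),\qquad\mathbb E(Y^2+Y^4)\le b^2+3+8(b^4+110)\le900(1+b^2)^2 .$$
Pointwise, $Y^4\le\min\{|Y|,1\}(Y^2+Y^4)$. Taking square roots and applying Cauchy–Schwarz gives
$$(\mathbb EY^2)^2\le\mathbb E\min\{|Y|,1\}\cdot\mathbb E(Y^2+Y^4),$$
which proves the claim. ∎

#### 3) Proof of Proposition 1

Let $\eta=\mu/(4\Lambda)\le1/4$, and let $\mathbb B$ be the unit ball of $\|\cdot\|_H$. On $\mathcal E$, we have $|F(g,z)|\le\Lambda\|z\|_H$. Call $g$ *weak* if $F(g,z_0)<\mu/4$ for some $z_0$ with $\|z_0\|_H=1$.

*Step 1: A fixed $g$ is rarely weak.* Suppose that $\mathcal E$ occurs and $g$ is weak. Every $z\in(1-\eta)z_0+\eta\mathbb B\subseteq\mathbb B$ has $\|z\|_H\ge1/2$. By convexity,
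$$F(g,z)\le\mu/4+\eta\Lambda\le\mu\|z\|_H .$$
So the inequality $F(g,z)\le\mu\|z\|_H$ holds on at least a fraction $\eta^q$ of the volume of $\mathbb B$. By (2) and homogeneity, the expected fraction on which it holds is at most $e^{-\mu}$. Markov's inequality gives
$$\mathbb P(\mathcal E\text{ occurs and }g\text{ is weak})\le\eta^{-q}e^{-\mu}.\tag{5}$$

*Step 2: Averaging over $g$.* Apply (5) to $e_1,\dots,e_n$. Also integrate (5) over the law of $G$ and apply Markov's inequality. Outside an event of probability at most $\mathbb P(\mathcal E^c)+(n+9\eta^{-2})\eta^{-q}e^{-\mu}$, we find that $\mathcal E$ occurs, no $e_i$ is weak, and $\mathbb P_G(G\text{ is weak})\le\eta^2/9$. This probability is within the claimed bound, because $n+9\eta^{-2}\le\eta^{-4q}$.

Fix such data and any $\Delta\ne0$. The right side of the first line of (1) is positive, since no $e_i$ is weak. For the second line, put
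$$\nu=\|\Delta^\top G\|_H,\qquad V=\sum_{j\ge0}\|\Delta H^j\|_F>0 .$$
Any matrix $Z$ with $n$ columns satisfies $\mathbb E\|ZG\|_2^2=\|Z\|_F^2$ and $\mathbb E\|ZG\|_2\ge\sqrt{2/\pi}\|Z\|_F$. The latter is Jensen's inequality for the vector of absolute values of the coordinates of $ZG$. Summing over $j$ gives $(\mathbb E\nu^2)^{1/2}\le V$ and $\mathbb E\nu\ge\sqrt{2/\pi}\,V$. By Cauchy–Schwarz,
$$\mathbb E_GF(G,\Delta^\top G)\ge\Lambda\,\mathbb E_G\big[(\eta-2\cdot\mathbf 1\{G\text{ weak}\})\nu\big]\ge\Lambda\eta V\Big(\sqrt{2/\pi}-\tfrac23\Big)>0 .\qquad∎$$

#### 4) Proof of Lemma 3

Let $s_t=\operatorname{sgn}(g^\top d_t)$ and $\hat v_j=v_j/a_j$, ignoring indices with $a_j=0$. By (4),
$$M=\sum_{j\ge1}a_j\sum_{t=j}^{T-1}s_t\,\hat v_j^\top d_{t-j}.$$
Split each inner sum in two according to the parity of $\lfloor t/j\rfloor$. Then $M$ is a convex combination, with weights $a_j/2$, of sums $2\sum_{t\in\mathcal T}s_t\hat v_j^\top d_{t-j}$ in which the pairs $\{t-j,t\}$ are disjoint. By Jensen's inequality, it suffices to bound the mean of
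$$\prod_{t\in\mathcal T}\exp(-2\lambda s_t\hat v_j^\top d_{t-j}).$$

Integrate out the times in decreasing order. Each time occurs in at most one factor. Given $\mathcal F_t$, the sign $s_t$ is symmetric and is nonzero with probability at most $p$. So integrating out time $t$ replaces its factor by at most
$$1+p\big[\cosh(2\lambda\hat v_j^\top d_{t-j})-1\big].$$
By (3), integrating out time $t-j$ replaces this by at most $1+p^2(e^{4\lambda^2}-1)\le e^{8\lambda^2p^2}$. There are at most $T/2$ factors. ∎

#### 5) Proof of Lemma 4

Consider a block $I=\{t_0,\dots,t_0+2h-1\}$. Let $r=ph\ge1$ and $Q=|\mathcal K\cap I|$. For $t\in I$, put $\mathcal K_t=\mathcal K\cap[t_0,t)$ and
$$\tau_t=\Big(\sum_{k\in\mathcal K_t}a_{t-k}^2\Big)^{1/2},\qquad\pi_t=\frac{\mathbf 1\{t\notin\mathcal K\}}{Q+r}\sum_{k\in\mathcal K_t}a_{t-k}.$$
By (4), $\sum_t\pi_t\le Q/(Q+r)\le1$. By Cauchy–Schwarz, $\pi_t\le\sqrt Q\,\tau_t/(Q+r)\le\tau_t/(2\sqrt r)$. Therefore
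$$W:=\sum_{t:\,\pi_t>0}\pi_t\min\Big\{\frac{|z^\top x_t|}{\tau_t},1\Big\}\le\min\Big\{1,\ \frac1{2\sqrt r}\sum_{t\in I\setminus\mathcal K}|z^\top x_t|\Big\}.\tag{6}$$

Condition on $\mathcal F_{t_0}$ and $\mathcal K$. Then $z^\top x_t/\tau_t$ is a constant plus $X=\tau_t^{-1}\sum_{k\in\mathcal K_t}v_{t-k}^\top d_k$. The summands of $X$ are martingale differences, so (3) shows that $X$ satisfies the hypotheses of Lemma 2. Hence
$$\mathbb E[W\mid\mathcal F_{t_0}]\ge\frac{c^4}{900}\,\mathbb E\sum_t\pi_t .$$

For $k<t$ in $I$, the event $\{k\in\mathcal K,\ t\notin\mathcal K\}$ has probability $p(1-p)$. Given this event, $Q+r$ has mean at most $1+3r\le4r$. By (4), each of the first $h$ times $k\in I$ satisfies $\sum_{t\in I,\,t>k}a_{t-k}\ge1/2$. Jensen's inequality for $y\mapsto1/y$ now gives
$$\mathbb E\sum_t\pi_t\ge\frac h2\cdot\frac{p(1-p)}{4r}=\frac{1-p}8 .$$

Since $e^{-y}\le1-y/2$ on $[0,1]$, we obtain $\mathbb E[e^{-\theta W}\mid\mathcal F_{t_0}]\le e^{-\theta\beta/14400}$. The variable $W$ is $\mathcal F_{t_0+2h}$-measurable, and the horizon contains at least $T/(4h)$ disjoint blocks. The tower property and (6) finish the proof. ∎

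#### 6) Proof of Theorem 1

Since $h\le L+1/p\le N$, the hypothesis on $T$ gives $T\ge2h$. Since $p+\beta\le1$, we also have $(p+\beta)h\le2L+\beta/p\le2\beta^2N$. Choose
$$\theta=\frac{\alpha\beta}{2(p+\beta)},\qquad\lambda=\frac\theta{2\sqrt{ph}}\le\frac14,\qquad\mu=\frac{\alpha^2T}{32N}.$$
By Cauchy–Schwarz and Lemmas 3 and 4,
$$\mathbb Ee^{-\lambda F(g,z)/2}\le\exp\Big(\frac{\theta T}{2h}(\theta p-\alpha\beta)\Big)\le\exp\Big(-\frac{\alpha^2\beta^2T}{8(p+\beta)h}\Big)\le e^{-2\mu}.$$
Markov's inequality gives (2) with $H=\bar A$.

By (4), $\sum_t|z^\top x_t|\le\|z\|_{\bar A}\sum_t\|d_t\|_2$ for all $z$. Sub-Gaussianity gives $\mathbb E[e^{\|d_t\|_2/n}\mid\mathcal F_t]\le2e^{1/2}\le e^2$. Thus $\mathbb P(\mathcal E^c)\le e^{-T}$ for $\Lambda=5nT$. By Proposition 1, the failure probability is at most
$$e^{-T}+\big(640\,\alpha^{-2}nN\big)^{5n}\exp\Big(-\frac{\alpha^2T}{32N}\Big).$$
Since $nN\ge4$, this is at most $\delta$ for the stated $T$. ∎

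### B. Proof for Systems with Input Sequence

#### 1) Proof of Theorem 2

Rescale so that $\max\{\sigma^2/n,\xi^2/m\}=1$, and now put $\beta=\gamma^4(1-p)$. Let $\omega_k=(d_k,u_{k+1})$ for $k\ge-1$, with $d_{-1}=0$ and $\mathcal F_{-1}$ trivial. Fix $g$ and $z$ with $\|z\|_H=1$, and let $v_j=(H^\top)^{j-1}z$. Then
$$z^\top w_t=\sum_{k=-1}^{t-1}v_{t-k}^\top\omega_k,\qquad\sum_{j\ge1}\|v_j\|_2=1 .$$
The $\omega_k$ are martingale differences, and $\mathbb E[e^{v^\top\omega_k}\mid\mathcal F_k]\le e^{\|v\|_2^2}$ for $\|v\|_2\le1/2$. Let $0\le\lambda\le1/4$.

*Step 1: Attacked samples.* Repeat the proof of Lemma 3 with $\omega_{t-j}$ in place of $d_{t-j}$. There are at most $T$ factors, and each integrates to at most $1+p(e^{4\lambda^2}-1)\le e^{8\lambda^2}$. Thus $\mathbb Ee^{-\lambda M}\le e^{8\lambda^2T}$.

*Step 2: Clean samples.* Take a block $\{t_0,\dots,t\}$ with $t=t_0+n+1$. Given $\mathcal F_{t_0}$, the variable $z^\top w_t$ is a constant plus $X=\sum_{j=1}^{n+1}v_j^\top\omega_{t-j}$, and $\mathbb Ee^{\pm X/2}\le e^{1/4}$. The inputs alone contribute
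$$\frac{\xi^2}m\big(\|z_u\|_2^2+\|\mathcal C^\top z_x\|_2^2\big)\ge\gamma^2$$
to the variance of $X$. By Lemma 2, $W=\mathbf 1\{t\notin\mathcal K\}\min\{|z^\top w_t|,1\}$ has conditional mean at least $\beta/900$. There are at least $T/(6n)$ disjoint blocks. As at the end of the proof of Lemma 4, $\mathbb Ee^{-\lambda S}\le e^{-\alpha\lambda\beta T/n}$.

*Step 3: Conclusion.* Choose $\lambda=\alpha\beta/(16n)$ and $\mu=\alpha^2T/(128N')$. Cauchy–Schwarz gives $\mathbb Ee^{-\lambda F/2}\le e^{-2\mu}$, and hence (2). For all $z$,
$$\sum_t|z^\top w_t|\le\|z\|_H\sum_{t<T}\big(\|d_t\|_2+\|u_t\|_2\big).$$
Given their respective pasts, $e^{\|d_t\|_2/q}$ and $e^{\|u_t\|_2/q}$ have means at most $e^2$. For the latter, use $\|u_t\|_2/q\le\|u_t\|_1/m$ and Jensen's inequality. Thus $\mathbb P(\mathcal E^c)\le e^{-T}$ for $\Lambda=5qT$. Proposition 1 bounds the failure probability by $e^{-T}+(CqN')^{5q}e^{-\mu}$, which is at most $\delta$ for the stated $T$. ∎
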